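\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Unimodal likelihoods in correlation models of any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Gaussian likelihood of a correlation matrix can have many positive definite critical points. Am\'endola and Zwiernik determined when there is only one in the bivariate and equicorrelation models, which have a single parameter. We prove a uniqueness theorem for every linear correlation model, and in fact for every affine covariance model. Its hypothesis is a bound on the symmetrized Stein's loss, and this bound is sharp for the unrestricted correlation model in every dimension. As a consequence, the likelihood of an $n\times n$ correlation matrix has a single critical point with high probability already for $n$ observations, provided that the true matrix has condition number at most a constant times $n/\log n$. With fewer observations the sample covariance matrix is singular.
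\end{abstract}

\section{Introduction}

When the variances of a Gaussian vector are known, estimating its covariance matrix amounts to estimating a correlation matrix. The log-likelihood is not concave on the set of correlation matrices, so a solution of the likelihood equations need not be the maximum likelihood estimator (MLE). We ask for which sample covariance matrices $S$ there is only one positive definite solution.

Am\'endola and Zwiernik \cite[Section~3.1]{AZ} answered this for $2\times2$ matrices. There are three positive definite critical points exactly when the discriminant of a certain cubic is positive and the average sample variance is below $1/2$. They extended the analysis to the equicorrelation model, which also reduces to a cubic. For the unrestricted $3\times 3$ model they treated the ray $S=tI_3$, where uniqueness holds exactly for $t>3(3-2\sqrt2)$. The discriminant method does not reach much further, since for $6\times 6$ matrices there are already $13695$ complex critical points \cite[Table~1]{AZ}.

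In arbitrary dimension $n$, Zwiernik, Uhler and Richards \cite{ZUR} showed that the log-likelihood is concave on the region $\Sigma\prec 2S$. For large $n$ this region contains the true covariance matrix when the ratio of the sample size $N$ to $n$ exceeds $6+4\sqrt2$, and they also bound the probability that it contains the MLE. The recent preprint \cite[Section~5.4]{path} uses the same region to bound the probability that gradient ascent from the dual MLE reaches the MLE. Concavity on this region does not exclude critical points outside it. That multimodality goes together with poor fit is a known principle for curved exponential families \cite{Sundberg}. We give it a sharp form for covariance matrices.

Our main result (Theorem~\ref{th:main}) measures the fit by the symmetrized Stein's loss $L$. In any affine covariance model, the positive definite critical point is unique if some point $R$ of the model has $L(R,S)<1/2$. It is also unique if some critical point $\Sigma_1$ satisfies
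\[
S\succeq t\,\Sigma_1\qquad\text{and}\qquad L(\Sigma_1,S)<\tfrac12\big(1+\sqrt{2t-1}\big)^2
\]
for some $t\in[1/2,1]$. Both bounds are sharp for the unrestricted correlation model. To see this we find all critical points for $S=tI_n$ (Theorem~\ref{th:ray}). The threshold for uniqueness on this ray is $n/(n+2\sqrt{n-1})$, and its first two values are the thresholds in \cite{AZ}. Away from the ray our conditions are only sufficient, so for $n=2$ the description in \cite{AZ} remains finer.

The conditions hold for typical data at the smallest possible sample size (Theorem~\ref{th:sample}). If the true correlation matrix has condition number at most $cn/\log n$, then for every $N\ge n$ the unrestricted model has exactly one positive definite critical point, except with probability exponentially small in $N$. With no assumption on the true matrix, $N\geq 17n$ suffices.

Section~\ref{sec:loss} fixes notation and Section~\ref{sec:affine} proves the uniqueness theorem. Section~\ref{sec:ray} establishes sharpness, and also lowers the convexity bound of \cite{AZ} on the ray from $n/2$ to $n/4$, which is optimal for even $n$. Section~\ref{sec:random} treats random data. Section~\ref{sec:open} shows why the bivariate condition on the sample variances does not extend to $n\ge4$, and lists open problems.

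\section{Loss functions and critical points}\label{sec:loss}

We follow the notation of \cite{AZ}. The space $\S^n$ of symmetric matrices carries the inner product $\<A,B\>=\tr(AB)$, and $\S^n_+$ is its positive definite cone. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, $\circ$ for the entrywise product, and $K=\Sigma^{-1}$. For $S\in\S^n_+$, the \emph{entropy loss} and the \emph{symmetrized Stein's loss} are
\[
I(S\|\Sigma)=\<S,K\>-\log\det(SK)-n,\qquad
L(\Sigma,S)=\tfrac12\big(\<S,K\>+\<\Sigma,S^{-1}\>\big)-n.
\]
Minimizing the first is the same as maximizing the Gaussian likelihood. The second is convex in $\Sigma$ \cite[Section~2]{AZ}.

An \emph{affine covariance model} is a nonempty set $M=(A+\cL)\cap\S^n_+$, where $\cL\subseteq\S^n$ is a linear subspace. It is a \emph{linear correlation model} if $A=I_n$ and the matrices in $\cL$ have zero diagonal. The \emph{unrestricted correlation model} takes for $\cL$ all symmetric matrices with zero diagonal.

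From now on, a \emph{critical point} is a positive definite critical point of the entropy loss on $M$. Thus it is a matrix $\Sigma\in M$ with
\begin{equation}\label{eq:crit}
KSK-K\in\cL^\perp.
\end{equation}
The second derivative in a direction $U$ is \cite[Section~3]{ZUR}
\begin{equation}\label{eq:hess}
\nabla_U\nabla_U I(S\|\Sigma)=\tr\big(KUKUK(2S-\Sigma)\big).
\end{equation}
If $S=tI_n$ and $K=\diag(q_1,\dots,q_n)$, this equals
\begin{equation}\label{eq:hessdiag}
\sum_{i,j}q_iq_j\big(t(q_i+q_j)-1\big)U_{ij}^2.
\end{equation}

Both losses are unchanged when the same congruence $X\mapsto PXP^T$ is applied to the data and to the model. In statements about all affine models we may therefore assume $S=I_n$.

The next lemma is an instance of a principle of M\"akel\"ainen, Schmidt and Styan \cite{MSS}.

\begin{lemma}\label{lem:morse}
The entropy loss attains its minimum on $M$. If its Hessian is positive definite on $\cL$ at every critical point, then there is exactly one critical point.
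\end{lemma}
\begin{proof}
The loss equals $\sum_i(p_i-\log p_i-1)$, where the $p_i$ are the eigenvalues of $SK$. Hence its sublevel sets in $M$ are compact and the minimum exists. Under the hypothesis all critical points are isolated and attracting for the negative gradient flow, and every trajectory converges to one of them. Their basins are disjoint open sets that cover the connected set $M$, so there is only one basin.
\end{proof}

\section{Affine covariance models}\label{sec:affine}

\subsection{The uniqueness theorem}

The first condition below can be checked by convex optimization. The second applies to a critical point found by any method, and it allows a loss up to four times as large.

\begin{thm}\label{th:main}
Let $M$ be an affine covariance model and let $S\in\S^n_+$. The entropy loss has exactly one positive definite critical point in each of the following cases.
\begin{enumerate}
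\item[(a)] Some $R\in M$ satisfies $L(R,S)<\frac12$.
\item[(b)] Some critical point $\Sigma_1$ and some $t\in[\frac12,1]$ satisfy $S\succeq t\Sigma_1$ and
\begin{equation}\label{eq:bound}
L(\Sigma_1,S)<\tfrac12\big(1+\sqrt{2t-1}\big)^2.
\end{equation}
\end{enumerate}
If $t=1$ in (b), then \eqref{eq:bound} can be omitted.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
We verify the hypothesis of Lemma~\ref{lem:morse} at an arbitrary critical point $\Sigma$. After a congruence, $S=I_n$ and $K=\diag(q_1,\dots,q_n)$. Put $z_j=2q_j-1>-1$ and $r_j=R_{jj}$. Since $R-\Sigma\in\cL$, equation \eqref{eq:crit} gives
\[
\sum_j\Big(\frac{z_j^2-1}{4}\,r_j-\frac{z_j-1}{2}\Big)=0.
\]
Since $(R^{-1})_{jj}\ge1/r_j$, we also have $1>2L(R,S)\ge\sum_j(r_j+1/r_j-2)$. Adding three times the equation and using the inequality of arithmetic and geometric means, we get
\begin{equation}\label{eq:psi}
1>\sum_j\Big(\frac{1+3z_j^2}{4}\,r_j+\frac1{r_j}-\frac{1+3z_j}{2}\Big)\ge\sum_j\psi(z_j),
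\end{equation}
where
\[
\psi(z)=\sqrt{1+3z^2}-\frac{1+3z}{2}=\frac{3(1-z)^2}{4\sqrt{1+3z^2}+2+6z}.
\]
We have $\psi(z)\ge0$ and $\psi(z)\ge(1-3z)/2$ for all $z$. So \eqref{eq:psi} forces $z_i+z_j>0$ whenever $i\ne j$.

Let $U\in\cL$ and put $y_j=q_jU_{jj}$. By \eqref{eq:hessdiag} and \eqref{eq:crit},
\[
\nabla_U\nabla_UI(S\|\Sigma)=\sum_{i<j}q_iq_j(z_i+z_j)U_{ij}^2+\sum_jz_jy_j^2,
\qquad \sum_j(1-z_j)y_j=0.
\]
It remains to show that $\sum_jz_jy_j^2>0$ when $y\neq0$. This is clear if all $z_j$ are positive. Otherwise we may assume $z_1=-w$ with $0\le w<1$, and then $z_j>w$ for $j\ge2$.

Put $\Phi=\sum_{j\ge2}(1-z_j)^2/z_j$. We claim that $w\Phi<(1+w)^2$. This is trivial for $w=0$, so let $w>0$. For $z>0$ we have $(1-z)^2/z=g(z)\psi(z)$, where $g(z)=(4\sqrt{z^{-2}+3}+2/z+6)/3$ is decreasing. By \eqref{eq:psi},
\[
\sum_{j\ge2}\psi(z_j)<1-\psi(-w)\le\psi(w).
\]
Hence $\Phi\le g(w)\psi(w)=(1-w)^2/w$, which proves the claim.

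The linear constraint and the Cauchy--Schwarz inequality give $(1+w)^2y_1^2\le\Phi\sum_{j\ge2}z_jy_j^2$. In particular $y_2,\dots,y_n$ are not all zero, and
\[
\sum_jz_jy_j^2\ge\Big(1-\frac{w\Phi}{(1+w)^2}\Big)\sum_{j\ge2}z_jy_j^2>0.\qedhere
\]
\end{proof}

For part (b) we compare two critical points directly. They need not commute. As in the proof of the Hoffman--Wielandt inequality \cite{HW}, we couple their spectra by a doubly stochastic matrix.

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Assume $S=I_n$, and suppose that $\Sigma_2\ne\Sigma_1$ is another critical point. Let $p_i$ and $q_j$ be the eigenvalues of $\Sigma_1^{-1}$ and $\Sigma_2^{-1}$, with orthonormal eigenvectors $u_i$ and $v_j$. Then $p_i\ge t$, and the matrix $w_{ij}=(u_i^Tv_j)^2$ is doubly stochastic. Define
\[
f_1(p,q)=\frac{(1-p)(q-p)}{q},\qquad f_2(p,q)=\frac{(q-1)(q-p)}{p}.
\]
Pairing \eqref{eq:crit} at each of the two critical points with $\Sigma_2-\Sigma_1\in\cL$ gives
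\begin{equation}\label{eq:two}
\sum_{i,j}w_{ij}f_1(p_i,q_j)=0,\qquad \sum_{i,j}w_{ij}f_2(p_i,q_j)=0.
\end{equation}

\emph{Step 1: the smallest eigenvalue $q_-=\min_jq_j$ is less than $1-t$.}
Suppose not. Then
\[
f_1+f_2=\frac{(p-q)^2(p+q-1)}{pq}
\]
is nonnegative at every pair $(p_i,q_j)$, so by \eqref{eq:two} it vanishes whenever $w_{ij}>0$. Each such pair has $p_i=q_j$, or else $p_i=t$ and $q_j=1-t<t$. The second kind occurs because $\Sigma_1\ne\Sigma_2$. But $f_2$ is zero on pairs of the first kind and positive on pairs of the second kind, which contradicts \eqref{eq:two}.

Since $q_->0$, this settles the case $t=1$. Let $t<1$ and put $s=\sqrt{2t-1}$. We will contradict \eqref{eq:bound} by showing that $2L(\Sigma_1,S)\ge(1+s)^2$. For constants $\alpha\ge0$ and $\beta>0$, let
\[
h(p,q)=f_2(p,q)+\alpha f_1(p,q)+\beta\,\frac{(1-p)^2}{p}.
\]
By \eqref{eq:two} we have $\sum w_{ij}h(p_i,q_j)=2\beta L(\Sigma_1,S)$. If $h\ge0$ for all $p\ge t$ and $q\ge q_-$, then keeping only one column with $q_j=q_-$ yields
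\begin{equation}\label{eq:column}
2L(\Sigma_1,S)\ge\beta^{-1}\inf_{p\ge t}h(p,q_-).
\end{equation}

\emph{Step 2: the case $q_-\le(1-t)/2$.}
Take $\alpha=0$ and $\beta=1/4$. Then $h=(1+p-2q)^2/(4p)\ge0$, and $h(p,q_-)\ge(p+t)^2/(4p)\ge t$. So \eqref{eq:column} gives
\[
2L(\Sigma_1,S)\ge4t=2(1+s^2)\ge(1+s)^2.
\]

\emph{Step 3: the multipliers when $(1-t)/2<q_-<1-t$.}
The numbers
\[
q_+=1-q_-,\qquad \sigma=q_+-q_-,\qquad d=q_+-t,\qquad e=q_--d
\]
are all positive, and $e<t$. Take
\[
\alpha=\frac{q_+^2e}{t^2(1-t)},\qquad\beta=\frac{d^2\sigma}{t(1-t)^2}.
\]
Then
\begin{equation}\label{eq:cubic}
tq\,h(t,q)=(q-t)\big(q^2-q+\alpha t(1-t)\big)+\beta(1-t)^2q=(q-q_+)^2(q-e).
\end{equation}
Indeed, these two monic cubics have the same coefficient of $q^2$ and agree at $q=0$ and $q=t$. From $tq_--q_+e=d\sigma$ we also get
\begin{equation}\label{eq:alpha}
1-\frac{\alpha t(1-t)}{q_-q_+}=\frac{d\sigma}{tq_-}>0.
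\end{equation}
In particular $\alpha<1$, because $q_-q_+<t(1-t)$.

\emph{Step 4: $h(p,q)\ge0$ for $p\ge t$ and $q\ge q_-$.}
For $p=1$ we have $h=(q-1)^2$. For $p\ne1$ write $q=p+x(1-p)$, so that
\begin{equation}\label{eq:x}
\frac{p\,h(p,q)}{(1-p)^2}=x\Big(x-1+\alpha\,\frac pq\Big)+\beta.
\end{equation}
There are three cases.

If $x>0$, put $q'=t+x(1-t)>e$. Then $q/p=1+x(1/p-1)\le q'/t$. So \eqref{eq:x} is at least its value at $(t,q')$, which is nonnegative by \eqref{eq:cubic}.

If $x\le0$ and $p>1$, then $q\ge p$. Both factors in the product in \eqref{eq:x} are nonpositive.

If $x\le0$ and $p<1$, then $q_-\le q\le p$. Concavity of $q(1-q)$, the bound $p(1-p)\le t(1-t)$ and \eqref{eq:alpha} give
\[
q(1-q)\ge\min\{q_-q_+,\,p(1-p)\}\ge\alpha p(1-p).
\]
Hence $f_2+\alpha f_1=(p-q)\big(q(1-q)-\alpha p(1-p)\big)/(pq)\ge0$.

\emph{Step 5: conclusion.}
Let $p\ge t$. Using Step~4, then $q_-+q_+=1$, and then \eqref{eq:alpha}, we find
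\[
h(p,q_-)\ge h(p,q_-)-h(p,q_+)=\sigma\Big(1-\frac{\alpha p(1-p)}{q_-q_+}\Big)\ge\frac{d\sigma^2}{tq_-}.
\]
We have $1-t=(1-s^2)/2$, $q_-=(1-\sigma)/2$ and $d=(\sigma-s^2)/2$. So \eqref{eq:column} gives
\[
2L(\Sigma_1,S)\ge\frac{(1-t)^2\sigma}{q_-d}=\frac{(1-s^2)^2}{1+s^2-\sigma-s^2/\sigma}\ge\frac{(1-s^2)^2}{(1-s)^2}=(1+s)^2.\qedhere
\]
\end{proof}

\subsection{A least squares test}

Both parts of Theorem~\ref{th:main} lead to tests that only require solving a linear system.

\begin{dfn}
The \emph{residual} of $S$ is the matrix $H\in\S^n$ such that $I_n-H$ is the orthogonal projection of $I_n$ onto the affine space $S^{-1/2}(A+\cL)S^{-1/2}$.
\end{dfn}

A congruence of the data and the model changes $H$ only by an orthogonal conjugation. For the unrestricted correlation model, let $\delta\in\RR^n$ have entries $S_{ii}-1$. Then
\[
H=S^{1/2}\diag\big((S\circ S)^{-1}\delta\big)S^{1/2},\qquad\|H\|_F^2=\delta^T(S\circ S)^{-1}\delta.
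\]

\begin{cor}\label{cor:res}
For every $\varepsilon>0$ there is an $\eta>0$, independent of $n$ and of the affine model, such that the critical point is unique in each of the following cases.
\begin{enumerate}
\item[(a)] $\|H\|_F^2\le3/8$.
\item[(b)] $\|H\|_F\le2-\varepsilon$ and $\|H\|\le\eta$.
\end{enumerate}
\end{cor}
\begin{proof}
Assume $S=I_n$, so that $H\in\cL^\perp$. In case (a), the matrix $R=I_n-H$ lies in $M$ and
\[
2L(R,S)=\tr\big(H^2(I_n-H)^{-1}\big)\le\frac{3/8}{1-\sqrt{3/8}}<1.
\]
So Theorem~\ref{th:main}(a) applies.

In case (b), let $\eta\le1/200$ and let $\Pi$ be the orthogonal projection onto $\cL^\perp$. Consider the ball of all $\Lambda\in\cL^\perp$ with $\|\Lambda-H\|_F\le7\eta$. On this ball $\|\Lambda\|\le8\eta$. The matrix $K=\frac12(I_n+\sqrt{I_n+4\Lambda})$ satisfies $K^2-K=\Lambda$ and $K^{-1}=I_n-\Lambda+\varphi(\Lambda)$, where
\[
\varphi(x)=\frac{2}{1+\sqrt{1+4x}}-1+x=2x^2-5x^3+\cdots,\qquad|\varphi(x)|\le3x^2\quad\text{for }|x|\le\tfrac1{25}.
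\]
Thus $K^{-1}$ is a critical point exactly when $\Lambda=H+\Pi\varphi(\Lambda)$. Expanding $\Lambda^2$ around $H$ gives
\[
\|\varphi(\Lambda)\|_F\le3\|\Lambda^2\|_F\le3(2\eta+14\eta^2+49\eta^2)\le7\eta.
\]
By Brouwer's fixed point theorem there is a solution $\Lambda$ in the ball. Let $\Sigma_1=K^{-1}$ be the corresponding critical point.

The eigenvalues $p_i\ge\frac12$ of $K$ satisfy $p_i|p_i-1|\le8\eta$. Hence $p_i\ge t:=1-16\eta$, and
\[
2L(\Sigma_1,S)=\sum_i\frac{(p_i^2-p_i)^2}{p_i^3}\le\frac{(2-\varepsilon+7\eta)^2}{t^3}.
\]
For small $\eta$ this is less than $(1+\sqrt{2t-1})^2$, so Theorem~\ref{th:main}(b) applies.
\end{proof}

\section{The unrestricted model with scalar data}\label{sec:ray}

In this section $M$ is the unrestricted correlation model, $n\ge2$, and $S=tI_n$ with $t>0$.

\subsection{All critical points}

The sequence
\[
\tau_n=\frac{n}{n+2\sqrt{n-1}}
\]
starts with $\tau_2=1/2$ and $\tau_3=3(3-2\sqrt2)$, and it increases to $1$. The projections in the next theorem are rescaled Gram matrices of unit norm tight frames. The splitting into blocks resembles the analysis of the frame potential by Benedetto and Fickus \cite{BF}.

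\begin{thm}\label{th:ray}
A matrix is a critical point for $S=tI_n$ if and only if, after reordering the variables, it is block diagonal and each block is either the $1\times1$ matrix $1$ or an $m\times m$ matrix
\begin{equation}\label{eq:block}
\frac tq\,P+\frac{t}{1-q}\,(I_m-P),\qquad\text{where}\quad 0<q<\frac12,\quad\frac rq+\frac{m-r}{1-q}=\frac mt.
\end{equation}
Here $P$ is an orthogonal projection of rank $r$ with constant diagonal, and $0<r<m$.

For $n\ge3$ the critical point is unique if and only if $t>\tau_n$, and otherwise there are more than $2^{n-1}$ critical points. For $n=2$ it is unique if and only if $t\ge\tau_2$.
\end{thm}
\begin{proof}
By \eqref{eq:crit}, a correlation matrix $\Sigma$ is critical if and only if $D=tK^2-K$ is diagonal. In that case $K$ commutes with $D$, so $D_{ii}=D_{jj}$ whenever $K_{ij}\ne0$. Hence $D$ is scalar on each irreducible diagonal block of $K$. An irreducible block of $tK$ of size $m\ge2$ is not scalar, so it has exactly two eigenvalues, and their sum is $1$. Call them $q<1-q$. The corresponding block of $\Sigma$ has unit diagonal exactly when the spectral projection $P$ for $q$ has constant diagonal and the equation in \eqref{eq:block} holds. Conversely, $tK^2-K$ is scalar on every block of the stated form.

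By the Cauchy--Schwarz inequality, \eqref{eq:block} implies
\[
m/t\ge(\sqrt r+\sqrt{m-r})^2\ge m+2\sqrt{m-1}.
\]
So $t\le\tau_m\le\tau_n$, and $I_n$ is the only critical point if $t>\tau_n$. Now take $m=n$ and $r=1$. The function $1/q+(n-1)/(1-q)$ decreases from $\infty$ to $n/\tau_n$ as $q$ runs from $0$ to $1/(1+\sqrt{n-1})$. So \eqref{eq:block} has a solution $q$ exactly when $t\le\tau_n$ if $n\ge3$, and exactly when $t<\tau_2$ if $n=2$. We may then take $P=xx^T/n$ for any $x\in\{\pm1\}^n$, which gives $2^{n-1}$ critical points besides $I_n$.
\end{proof}

\begin{cor}\label{cor:sharp}
The following hold for the unrestricted correlation model.
\begin{enumerate}
\item[(i)] For every $n\ge2$, the constant $\frac12$ in Theorem~\ref{th:main}(a) cannot be increased.
\item[(ii)] For every $n\ge3$, Theorem~\ref{th:main}(b) fails if equality is allowed in \eqref{eq:bound}.
\item[(iii)] Corollary~\ref{cor:res}(b) fails for $\varepsilon=0$, whatever $\eta>0$ is.
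\end{enumerate}
\end{cor}
\begin{proof}
For (i), take $S=\diag(a,a,1,\dots,1)$ with $a<\frac12$. The three bivariate critical points, extended by an identity block, are critical. Moreover $L(I_n,S)=a+1/a-2$ tends to $\frac12$ as $a\to\frac12$.

For (ii), take $t=\tau_n$, $S=tI_n$ and $\Sigma_1=I_n$. With $k=\sqrt{n-1}$ we have $\sqrt{2t-1}=(k-1)/(k+1)$, and
\[
2L(I_n,S)=\frac{n(1-t)^2}{t}=\frac{4k^2}{(k+1)^2}=\big(1+\sqrt{2t-1}\big)^2.
\]
The same data prove (iii), since $H=-(2k/n)I_n$ has $\|H\|_F<2$, and $\|H\|\to0$ as $n\to\infty$.
\end{proof}

\subsection{Convexity}

Am\'endola and Zwiernik proved that the entropy loss is convex on $M$ for $t\ge n/2$ \cite[Section~4.1]{AZ}. The true threshold is about half of this. Since $\tau_n<1$, convexity is a far stronger requirement than uniqueness when $n$ is large.

\begin{prop}\label{prop:convex}
For $S=tI_n$, the entropy loss is convex on $M$ if $t\ge n/4$, and it is not convex if $t<\lfloor n^2/4\rfloor/n$.
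\end{prop}
\begin{proof}
Let $t\ge n/4$. Work in an eigenbasis of $\Sigma\in M$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$. These sum to $n$, and every $U\in\cL$ has trace zero. For $i\ne j$ we have $1/\sigma_i+1/\sigma_j\ge4/n$, so the off-diagonal terms of \eqref{eq:hessdiag} are nonnegative. The diagonal terms sum to $\sum_i(2t-\sigma_i)U_{ii}^2/\sigma_i^3$, which is nonnegative if $\sigma_1\le2t$. If $\sigma_1>2t$, then $2t-\sigma_i\ge\sigma_1-2t$ for $i\ge2$, and $\sum_{i\ge2}\sigma_i^3\le(n-\sigma_1)^3\le\sigma_1^3$. The Cauchy--Schwarz inequality gives $U_{11}^2/\sigma_1^3\le\sum_{i\ge2}U_{ii}^2/\sigma_i^3$, so the sum is again nonnegative.

For the converse, let $u,v$ be the indicator vectors of complementary sets of sizes $m=\lfloor n/2\rfloor$ and $n-m$. Take $\Sigma=(1-\varepsilon)(uu^T+vv^T)+\varepsilon I_n$ and $U=uv^T+vu^T$. The eigenvalues of $\Sigma$ at $u$ and $v$ tend to $m$ and $n-m$ as $\varepsilon\to0$. If $t/m+t/(n-m)<1$, then \eqref{eq:hessdiag} is negative for small $\varepsilon>0$.
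\end{proof}

\section{The unrestricted model with random data}\label{sec:random}

Let $n\ge2$, and let $\Sigma^*$ be a positive definite correlation matrix with condition number $\kappa=\lambda_{\max}(\Sigma^*)/\lambda_{\min}(\Sigma^*)$. Let $S=\frac1N\sum_{k=1}^Nx_kx_k^T$, where the $x_k$ are independent centered Gaussian vectors with covariance $\Sigma^*$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

\begin{thm}\label{th:sample}
There are absolute constants $c,C>0$ with the following property. Suppose that
\[
\text{(a)}\quad N\ge\max\{n,\;C\kappa\log n\}\qquad\text{or}\qquad\text{(b)}\quad N\ge17n.
\]
Then, with probability at least $1-2e^{-cN}$, the entropy loss has exactly one positive definite critical point in the unrestricted correlation model.
\end{thm}

In case (a) we will show that $\|H\|$ is small and that $\|H\|_F^2$ is at most about $2n/N\le2$. Corollary~\ref{cor:res}(b) allows any value below $4$.

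\subsection{Moment estimates}

Apply the congruence by $(\Sigma^*)^{-1/2}$. The $x_k$ become standard Gaussian, and $S=XX^T$, where $X$ has columns $x_k/\sqrt N$. The model becomes $(I_n+\cL)\cap\S^n_+$, where $\cL^\perp$ is spanned by the matrices $v_iv_i^T$ and $v_i$ is the $i$th column of $(\Sigma^*)^{1/2}$. The Gram matrix of these $n$ matrices is $\Sigma^*\circ\Sigma^*$.

Let $B_1,\dots,B_n$ be an orthonormal basis of $\cL^\perp$, and put
\[
Q=\sum_aB_a^2=(\Sigma^*)^{1/2}\big((\Sigma^*\circ\Sigma^*)^{-1}\circ\Sigma^*\big)(\Sigma^*)^{1/2}.
\]
By the Schur product theorem, the map $Y\mapsto Y\circ\Sigma^*$ preserves the semidefinite order, and it fixes $I_n$. Using this twice gives $\|Q\|\le\kappa$. Since $\tr Q=n$, we also have $\tr Q^2\le\kappa n$.

Let $\Pi$ be the orthogonal projection onto $\cL^\perp$. Define a matrix $\Gamma\in\cL^\perp$ and an operator $T$ on $\cL^\perp$ by
\[
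\Gamma=\Pi(S-I_n),\qquad T\Lambda=\Pi(S\Lambda S).
\]
For $N\geq n$, both $S$ and $T$ are almost surely positive definite. The matrix $S-S(T^{-1}\Gamma)S$ lies in $I_n+\cL$, so the residual is
\begin{equation}\label{eq:H}
H=S^{1/2}(T^{-1}\Gamma)S^{1/2},\qquad\text{and}\qquad\|H\|_F^2=\<\Gamma,T^{-1}\Gamma\>.
\end{equation}
We compare $T$ with the identity through the two quantities
\[
\Delta=\<\Gamma,T\Gamma\>-\|\Gamma\|_F^2,\qquad\omega=\max\{0,\,1-\lambda_{\min}(T)\}.
\]

\begin{lemma}\label{lem:moments}
If $N\ge n$, then
\[
\EE\|\Gamma\|_F^2=\frac{2n}N,\qquad\Var\|\Gamma\|_F^2\le\frac CN,\qquad\EE\|\Gamma\|^4\le\frac{C\kappa}N,\qquad\EE\Delta\le\frac{C\kappa}N.
\]
\end{lemma}
\begin{proof}
Let $x$ be standard Gaussian, $\xi=xx^T-I_n$ and $\gamma=\Pi\xi$. Let $(\xi',\gamma')$ be an independent copy. For symmetric $U,V,W$, the usual formulas for Gaussian quadratic forms give
\[
\EE\<\xi,U\>\<\xi,V\>=2\<U,V\>,\quad
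\EE\<\xi,U\>\<\xi,V\>\<\xi,W\>=8\tr(UVW),\quad
\EE\<\xi,U\>^4\le60\|U\|_F^4.
\]
It follows that $\EE\gamma^2=\EE\xi\gamma=2Q$, and that
\[
\EE\|\gamma\|_F^2=2n,\qquad\EE\|\gamma\|_F^4\le60n^2,\qquad\EE\<\gamma,\gamma'\>^2=4n,\qquad\EE(\tr\gamma)^2\le2n.
\]

Put $E=S-I_n$. The pair $(E,\Gamma)$ is an average of $N$ independent copies of the centered pair $(\xi,\gamma)$. Hence $\EE\|\Gamma\|_F^2=2n/N$ and $\Var\|\Gamma\|_F^2\le60n^2/N^3+8n/N^2$. Using $\tr(\gamma\gamma'\gamma\gamma')\le\tr(\gamma^2\gamma'^2)$, we also get
\[
\EE\|\Gamma\|^4\le\EE\tr\Gamma^4\le\frac{60n^2}{N^3}+\frac{12\tr Q^2}{N^2}\le\frac{72\kappa}N.
\]

Finally, $\Delta=2\tr(E\Gamma^2)+\tr(E\Gamma E\Gamma)$. Expanding $\gamma$ in the basis $B_a$ gives
\[
N^2\,\EE\tr(E\Gamma^2)=\EE\tr(\xi\gamma^2)\le8\sum_{a,b}\|B_aB_b\|_F^2=8\tr Q^2.
\]
In the quartic term, either all four sample indices agree or they form two pairs. Thus
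\[
N^3\,\EE\tr(E\Gamma E\Gamma)=\EE\tr(\xi\gamma\xi\gamma)+(N-1)\big(8\tr Q^2+\EE\tr(\xi\gamma'\xi\gamma')\big).
\]
For symmetric $U$ we have $\tr(\xi U\xi U)=(x^TUx)^2-2x^TU^2x+\|U\|_F^2$. For fixed $U$ this has mean $(\tr U)^2+\|U\|_F^2$, so $\EE\tr(\xi\gamma'\xi\gamma')\le4n$. Since $x^T\gamma x=\|\gamma\|_F^2+\tr\gamma$, the same identity gives $\EE\tr(\xi\gamma\xi\gamma)\le Cn^2$. The bound on $\EE\Delta$ follows.
\end{proof}

The lower bound on $T$ cannot come from $\lambda_{\min}(S)$, which is close to zero when $N=n$ is large. We use instead the standard decoupling of a quadratic statistic, together with Tropp's inequality \cite[Corollary~3.3]{Tropp}. The latter says that $\EE\tr\exp(F+Z)\le\tr\exp(F+\log\EE e^Z)$ for a fixed symmetric matrix $F$ and a random symmetric matrix $Z$.

\begin{lemma}\label{lem:T}
If $N\ge n$, then $\EE\omega\le C\sqrt{\kappa\log n/N}$.
\end{lemma}
\begin{proof}
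Write $\lambda^+(Z)=\max\{0,\lambda_{\max}(Z)\}$. Let $Y_k$ be independent positive semidefinite $n\times n$ matrices. Put $Z=\sum_k(\EE Y_k-Y_k)$ and $v=\|\sum_k\EE Y_k^2\|$. For $\theta>0$,
\[
\log\EE e^{-\theta Y_k}\preceq\EE e^{-\theta Y_k}-I_n\preceq-\theta\,\EE Y_k+\tfrac12\theta^2\,\EE Y_k^2.
\]
Iterating Tropp's inequality gives $\EE\tr e^{\theta Z}\le ne^{\theta^2v/2}$, and so $\EE e^{\theta\lambda^+(Z)}\le(n+1)e^{\theta^2v/2}$. By Jensen's inequality and optimization over $\theta$,
\begin{equation}\label{eq:tail}
\EE\lambda^+(Z)\le\sqrt{2v\log(n+1)}.
\end{equation}

For positive semidefinite $F,G$, let $T_{F,G}=T_{G,F}$ be the self-adjoint operator on $\cL^\perp$ with quadratic form $\tr(F\Lambda G\Lambda)\ge0$. Then $T=T_{S,S}$, and $T_{I_n,I_n}$ is the identity. Fix $G$, and let $Y=T_{xx^T,G}$ with $x$ standard Gaussian. For $\Lambda\in\cL^\perp$ with $\|\Lambda\|_F=1$,
\[
\EE\<\Lambda,Y^2\Lambda\>=\sum_a\EE(x^T\Lambda GB_ax)^2\le\sum_a\big(\tr(\Lambda GB_a)\big)^2+2\tr(\Lambda GQG\Lambda)\le(1+2\kappa)\|G\|^2.
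\]
Let $S_1$ be the average of $x_kx_k^T$ over a set of $\lfloor N/2\rfloor$ indices. Then \eqref{eq:tail} gives
\[
\EE\lambda^+(T_{I_n,G}-T_{S_1,G})\le C\|G\|\sqrt{\kappa\log n/N}.
\]
Let $S_2$ be the average over a disjoint set of the same size. We have $\EE\|S_2\|\le C$ because $n\le N$. Apply the last bound to each term of
\[
T_{I_n,I_n}-T_{S_1,S_2}=(T_{I_n,I_n}-T_{S_2,I_n})+(T_{I_n,S_2}-T_{S_1,S_2}),
\]
conditioning on $S_2$ in the second. This gives $\EE\lambda^+(T_{I_n,I_n}-T_{S_1,S_2})\le C\sqrt{\kappa\log n/N}$.

The average of $\tr(S_1\Lambda S_2\Lambda)$ over all choices of the two index sets is
\[
\frac1{N(N-1)}\sum_{k\ne l}(x_k^T\Lambda x_l)^2\le\frac N{N-1}\<\Lambda,T\Lambda\>.
\]
Since $\lambda^+$ is convex, we conclude that $\EE\omega\le1/N+C\sqrt{\kappa\log n/N}$.
\end{proof}

\subsection{From moments to uniqueness}

We use two standard facts. First, with probability at least $1-2e^{-Nr^2/2}$, all singular values of $X$ are within $\sqrt{n/N}+r$ of $1$ \cite[Theorem~II.13]{DS}. Second, if $X$ lies in a set with probability at least $1/2$, then it lies within Frobenius distance $r$ of that set with probability at least $1-e^{-Nr^2/2}$. This follows from the Gaussian isoperimetric inequality \cite{Ledoux}.

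\begin{proof}[Proof of Theorem~\ref{th:sample}]
(a) Put
\[
\zeta(X)=\max\big\{\omega,\ \|\Gamma\|,\ \|\Gamma\|_F^2-2,\ \Delta\big\}.
\]
Suppose that $S$ is invertible, $\|X\|\le4$ and $\zeta(X)\le2\theta$, where $0<\theta\le1/8$. By \eqref{eq:H} we have $\|H\|_F^2\le(2+2\theta)/(1-2\theta)\le3$, and
\[
\|H-S^{1/2}\Gamma S^{1/2}\|_F^2=\<\Gamma,T^{-1}\Gamma\>-\|\Gamma\|_F^2+\Delta\le8\theta.
\]
Hence $\|H\|\le32\theta+\sqrt{8\theta}$. Fix the absolute constant $\theta$ so small that Corollary~\ref{cor:res}(b) applies with $\varepsilon=2-\sqrt3$. The critical point is then unique for every such $X$.

Next we show that the event $\mathcal E=\{\|X\|\le3,\ \zeta(X)\le\theta\}$ has probability at least $1/2$. Since $\Delta\ge-\omega\|\Gamma\|_F^2$ and $0\le\omega\le1$,
\[
\EE\max\{\Delta,0\}\le\EE\Delta+(\EE\omega)^{1/2}\big(\EE\|\Gamma\|_F^4\big)^{1/2}.
\]
By Lemmas~\ref{lem:moments} and~\ref{lem:T} and the inequalities of Markov and Chebyshev, each of the four quantities in $\zeta$ exceeds $\theta$ with probability at most $1/10$, once $N/(\kappa\log n)$ exceeds an absolute constant. The event $\|X\|>3$ then has probability at most $1/10$ as well.

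Now let $X\in\mathcal E$ and $\|X'-X\|_F\le r\le1$, and mark by a prime the objects built from $X'$. Then $\|X'\|\le4$ and
\[
\|\Gamma'-\Gamma\|_F\le\|S'-S\|_F\le7r,\qquad\|T'-T\|\le175r.
\]
Since $\|\Gamma\|_F\le2$ and $\|T\|\le81$, it follows that $\zeta(X')\le\theta+Cr$. This is at most $2\theta$ for a small absolute constant $r$. The isoperimetric inequality finishes the proof.

(b) By decreasing $c$, we may assume that $N$ exceeds any given absolute constant. We have $\sqrt{n/N}<0.2426$ and $2n/N<0.343^2$. By Lemma~\ref{lem:moments} and the bound on singular values, with probability at least $1/2$ we have $\|\Gamma\|_F\le0.344$ and all singular values of $X$ lie in $[0.757,1.25]$. Within a small absolute Frobenius distance of this event, $\|\Gamma\|_F\le0.346$ and $\lambda_{\min}(S)\ge0.755^2$. There, since $\lambda_{\min}(T)\ge\lambda_{\min}(S)^2$,
\[
\|H\|_F\le0.346/0.755^2<\sqrt{3/8}.
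\]
The isoperimetric inequality and Corollary~\ref{cor:res}(a) complete the proof.
\end{proof}

\begin{rem}
For $N<n$ the matrix $S$ is singular, and for $N\le n-2$ the likelihood is always unbounded. To see this, return to the original coordinates and take a vertex $x$ of the polytope $\ker S\cap[-1,1]^n$. It has at least two entries of modulus one, say $x_1$ and $x_2$. Choose linearly independent unit vectors $u_3,\dots,u_n\in\RR^{n-2}$ such that $w=\sum_{i\ge3}x_iu_i$ has length less than $2$. Such vectors are obtained by perturbing collinear ones with suitable signs. Define unit vectors $u_1,u_2\in\RR^{n-2}\times\RR$ by letting $x_1u_1$ and $x_2u_2$ be $(-w/2,\pm\sqrt{1-\|w\|^2/4})$. The Gram matrix $\Sigma_0$ of $u_1,\dots,u_n$ has kernel $\RR x\subseteq\ker S$. Along $\Sigma=(1-\varepsilon)\Sigma_0+\varepsilon I_n$, the term $\<S,K\>$ stays bounded as $\varepsilon\to0$, while $\log\det\Sigma\to-\infty$.
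\end{rem}

\section{Examples and open problems}\label{sec:open}

\paragraph{Conditions on the sample variances}
For $n=2$, uniqueness holds whenever the average sample variance exceeds $1/2$ \cite[Section~3.1]{AZ}. One might hope for a similar statement in higher dimension. For $n\geq4$, no interval of sample variances guarantees uniqueness.

\begin{prop}
Let $n\ge4$ and $a>0$. There are matrices $S\in\S^n_+$, with all diagonal entries arbitrarily close to $a$, for which the unrestricted correlation model has more than one critical point.
\end{prop}
\begin{proof}
It suffices to treat $n=4$, since a block $aI_{n-4}$ can be appended. For $j=0,\dots,3$ let $u_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$. For small $\varepsilon>0$ put $b=\sqrt{1-\varepsilon^2}$, and let $V$ be the matrix with unit columns $v_j=(bu_j,(-1)^j\varepsilon u_j)$. Then
\[
\sum_jv_jv_j^T=2\begin{bmatrix}b^2&0\\0&\varepsilon^2\end{bmatrix}\otimes I_2,\qquad
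\sum_j(-1)^jv_jv_j^T=2b\varepsilon\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2.
\]
In particular $V$ is invertible. With $\nu=\sqrt{3a}/2$ and $y=(2\nu\varepsilon^2-2b\varepsilon)/b^2$, put
\[
P=\begin{bmatrix}a&\nu\\\nu&1+(a-1)\varepsilon^2/b^2\end{bmatrix}\otimes I_2,\qquad
Y=\begin{bmatrix}y&1\\1&-2\nu\end{bmatrix}\otimes\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\]
The matrix $S=V^TPV$ is positive definite for small $\varepsilon$, and its diagonal entries tend to $a$ as $\varepsilon\to0$. We have $P-I_4=VDV^T$ for a diagonal matrix $D$. So $\Sigma=V^TV$ satisfies $KSK-K=D$ and is a critical point. The matrix $U=V^TYV$ has zero diagonal. By \eqref{eq:hess}, the second derivative in this direction is $\tr(Y^2(2P-I_4))$, which tends to $4a-8\nu^2=-2a$. Thus $\Sigma$ is not the minimum provided by Lemma~\ref{lem:morse}.
\end{proof}

\paragraph{Models with a convex loss}
It is observed in \cite[Section~6]{AZ} that on a bounded affine model the entropy loss is convex for some $S$, and it is asked whether boundedness is necessary. It is. An unbounded model contains a ray $\Sigma+xU$, $x\ge0$, with $U\succeq0$ and $U\ne0$. Along this ray the loss tends to infinity but is $O(\log x)$, which is impossible for a convex function.

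\paragraph{Strongly correlated variables}
For $N=n$, Theorem~\ref{th:sample} does not cover equicorrelation matrices with a fixed positive correlation, whose condition number has order $n$. We have not determined whether the hypothesis on $\kappa$ can be removed. More generally, the least ratio $N/n$ that gives uniqueness with high probability for all $\Sigma^*$ lies between $1$ and $17$, and its value is open.

\end{document}
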